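# A Discrete Series of Positive Definite Stein Kernels on Toeplitz Covariance Matrices and Covariance Operators of Integrable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the values of $\beta$ for which the Gaussian kernel $\exp(-\beta S)$ of the symmetric Stein divergence $S$ is positive definite on structured covariances. On unstructured real $n\times n$ matrices, only half-integers are admissible below $(n-1)/2$. For Hermitian Toeplitz matrices, we prove that the values $\frac12,\frac23,\frac34,\frac45,\dots$ are admissible for every size $n$, as is every $\beta\ge 1-1/n$. We also prove that for $n\ge4$ the only admissible value below $\frac23$ is $\frac12$. The size-independent values carry over to infinite-dimensional uncentered covariance operators with a common regularization parameter, provided that the first-layer kernel is integrable, as the hyperbolic secant and sinc kernels on the line are. The proofs rest on an explicit inverse Laplace transform of powers of the Hankel determinant, expressed through the Knizhnik–Zamolodchikov equations. Its positivity at $\beta=1-1/k$ comes from the unitary representations of affine $\mathfrak{sl}_2$ at level $k-2$. The remaining values between $\frac23$ and $1-1/n$ are not decided.

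## 1 INTRODUCTION

In the two-layer kernel machine of Minh, San Biagio, Bazzani, and Murino [15], a first kernel $K_1$ turns a set of features into a covariance operator, and a second kernel compares these operators. The second kernel must be positive definite. For the Gaussian kernel $\exp(-\beta S)$ of the symmetric Stein divergence, this restricts the bandwidth parameter $\beta>0$. Sra [22] showed that on real symmetric positive definite matrices of size $n$ the admissible set is

$$\Big\{\tfrac12,\,1,\,\tfrac32,\dots,\tfrac{n-1}{2}\Big\}\cup\Big(\tfrac{n-1}{2},\infty\Big).\tag{1}$$

It was pointed out in [15] that no comparable result was available for the kernelized divergence.

One cannot settle the kernelized question by letting $n\to\infty$ in (1), because the covariance operators induced by a fixed $K_1$ form a thin, structured family. The basic example is a scalar input with equispaced Fourier features, whose uncentered covariance matrices are Toeplitz. In this work, we show that such a family has admissible values of a kind that does not occur in (1).

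**A discrete series below one.** On $n\times n$ Hermitian Toeplitz matrices, the Stein kernel is positive definite for every $\beta$ in

$$\Big\{\tfrac12,\,\tfrac23,\,\tfrac34,\dots,1-\tfrac1n\Big\}\cup\Big(1-\tfrac1n,\infty\Big).\tag{2}$$

The half-integers in (1) count independent Gaussian vectors. The numbers $1-1/k$ arise instead from the levels at which an affine Lie algebra has unitary representations.

**A gap.** For $n\ge4$, the kernel fails to be positive definite for every $\beta<\frac23$ other than $\frac12$. Thus $\frac23$ is exactly the second smallest admissible value.

**Contributions of this work.** *First*, we prove the two statements above. To our knowledge, no value in $(\frac12,1)$ was known to be admissible for Toeplitz matrices of all sizes. *Second*, we compute the inverse Laplace transform of the power $-\beta$ of the Hankel determinant, for every size and every $\beta>\frac12$. This gives an explicit feature map at the admissible values above $\frac12$. *Third*, we obtain a result of the type asked for in [15], for uncentered covariance operators of integrable kernels. The Gaussian first-layer kernel and centered operators are not treated.

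**Previous and related work.** The set (1) goes back to Gindikin [6]. The kernelized Stein divergence was studied by Harandi, Salzmann, and Porikli [8] and by Minh [14]. The closest earlier work is that of Scott and Sokal [20] on complete monotonicity of inverse powers of determinantal polynomials. They obtained the size-independent range $\beta\ge\frac12$ for series-parallel graphs. They also asked whether, for graphs, admissibility is constant between consecutive half-integers [20, Question 1.14]. Our results show that the analogous statement is false for Hankel determinants. Inverse Laplace transforms of such powers, called Riesz kernels, are studied in [12], [13]. Brändén [1] used [20] to disprove the conjecture of Shirai and Takahashi [21] on $\alpha$-permanents of general positive semi-definite matrices.

Our tools come from conformal field theory: the Knizhnik–Zamolodchikov (KZ) equations [11], their integral solutions [19], and vertex operators [2], [23]. Three further ideas guided the argument. The passage to the roots of a polynomial after a Fourier transform is familiar from Ribault and Teschner [18]. The pairing of two matrices in (8) below is modeled on the coset construction [7] of the unitary Virasoro series [4]. The positivity of connection coefficients has a counterpart in Wassermann's work on fusion [24], and their truncation resembles that in Jones's index theorem [9].

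**Organization.** Section 2 fixes the setting. Section 3 states the results on admissible bandwidths, and Section 4 describes the feature map behind them. All proofs are in the Appendix.

## 2 STEIN KERNELS ON COVARIANCE MATRICES AND COVARIANCE OPERATORS

### 2.1 Toeplitz and Hankel matrices

For positive definite matrices $A,B$, let

$$S(A,B)=\log\det\frac{A+B}{2}-\frac12\log\det A-\frac12\log\det B.\tag{3}$$

We write $\mathcal W_n$ for the set of $\beta>0$ such that $\exp(-\beta S)$ is a positive definite kernel on the positive definite Hermitian Toeplitz matrices of size $n\ge2$.

Put $d=n-1$. Let $\mathcal P$ be the space of real polynomials of degree at most $2d$, and $\mathcal P_+$ the cone of those that are nonnegative on $\mathbb R$. For $\lambda\in\mathcal P^*$, let $H(\lambda)=(\lambda(x^{i+j}))_{i,j=0}^d$ be its Hankel matrix, and let $\Lambda=\{\lambda:H(\lambda)\succ0\}$.

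The substitution $e^{i\varphi}=(x-i)/(x+i)$ gives a fixed congruence between Hermitian Toeplitz and real Hankel matrices. Congruences preserve $S$. Hence $\beta\in\mathcal W_n$ if and only if $\det H(\lambda+\lambda')^{-\beta}$ is a positive definite kernel on $\Lambda$. By Nussbaum's theorem ([16], see also [20, Section 6]), this holds if and only if $\det H(\lambda)^{-\beta}$ is the Laplace transform of a positive measure on $\mathcal P$.

We have $\mathcal W_{n+1}\subset\mathcal W_n$. To see this, extend finitely many Hankel matrices by one row and column, and let their common last diagonal entry tend to infinity.

### 2.2 Infinite-dimensional covariance operators

Let $K_1$ be a real positive definite kernel on a set $\mathcal X$, with feature map $\phi$. A data set $\mathbf x=[x_1,\dots,x_m]$ has the uncentered covariance operator $C_{\mathbf x}=\frac1m\sum_i\phi(x_i)\otimes\phi(x_i)$. For $\gamma>0$, the Stein divergence between $C_{\mathbf x}+\gamma I$ and $C_{\mathbf y}+\gamma I$ is

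$$S_\gamma(\mathbf x,\mathbf y)=\log\det\Big(I+\frac{C_{\mathbf x}+C_{\mathbf y}}{2\gamma}\Big)-\frac12\log\det\Big(I+\frac{C_{\mathbf x}}{\gamma}\Big)-\frac12\log\det\Big(I+\frac{C_{\mathbf y}}{\gamma}\Big).\tag{4}$$

We call $K_1$ *integrable* if there are real functions $f,g$ and an injective real function $\xi$ such that

$$K_1(x,y)=\frac{f(x)g(y)-g(x)f(y)}{\xi(x)-\xi(y)},\qquad x\ne y.\tag{5}$$

Examples are the sinc kernel $\sin(x-y)/(x-y)$ and the Airy, Bessel, and Christoffel–Darboux kernels. Another is the hyperbolic secant kernel $1/\cosh(x-y)$, for which $f=2e^{3x}$, $g=e^x$, and $\xi=e^{4x}$.

## 3 ADMISSIBLE BANDWIDTHS

**Key theoretical question I.** Which small values of $\beta$ remain admissible as the size of a Toeplitz covariance matrix grows?

**Theorem 1.** *For every $n\ge2$, the set $\mathcal W_n$ contains the set (2). In particular, $1-1/k\in\mathcal W_n$ for all integers $k,n\ge2$.*

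**Theorem 2.** *For every $n\ge4$, we have $\mathcal W_n\cap(0,\frac23)=\{\frac12\}$.*

**Key theoretical question II.** Do these values persist for infinite-dimensional covariance operators?

**Theorem 3.** *Consider uncentered covariance operators with a common regularization parameter $\gamma$.*

*1) Let $K_1$ be integrable, and let $\beta=1-1/k$ for an integer $k\ge2$, or let $\beta\ge1$. Then $\exp(-\beta S_\gamma)$ is positive definite on the collection of all finite data sets, for every $\gamma>0$.*

*2) Let $K_1$ be the hyperbolic secant or sinc kernel on $\mathbb R$, and let $0<\beta<\frac23$, $\beta\ne\frac12$. Then $\exp(-\beta S_\gamma)$ fails to be positive definite on this collection for all sufficiently small $\gamma>0$.*

**A consequence for permanents.** Under the assumptions of part 1, the proof also shows that, for distinct points $x_i$,

$$\sum_{\sigma}\beta^{\,\mathrm{cycles}(\sigma)}\prod_iK_1(x_i,x_{\sigma(i)})\ge0,$$

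where $\sigma$ runs over permutations. For $\beta>0$, this inequality holds for all real positive semi-definite matrices only when $2\beta$ is an integer [1].

## 4 THE FEATURE MAP

Throughout, $h=1-\beta$. Let $z_a=x_a+iy_a$, $1\le a\le d$, be distinct points of the upper half-plane. Let $V=\mathbb C^2$, with basis $e_0,e_1$. The tensor basis of $V^{\otimes d}$ is indexed by subsets $A\subset\{1,\dots,d\}$, which record the positions of $e_1$.

Let $t^1,t^2,t^3$ be the Pauli matrices divided by $\sqrt2$, and let $t_a^\nu$ act on the $a$th factor. A repeated index $\nu$ is summed. Then $\Omega_{ab}=t_a^\nu t_b^\nu=P_{ab}-\frac12$ for $a\neq b$, where $P_{ab}$ exchanges two factors. We consider the following system for $M(z)\in\mathrm{End}(V^{\otimes d})$:

$$\begin{aligned}\mathrm dM={}&h\sum_{a<b}\Big[\Omega_{ab}M\,\mathrm d\log(z_a-z_b)+M\Omega_{ab}\,\mathrm d\log(\bar z_a-\bar z_b)\Big]\\&-h\sum_{a,b}t_a^\nu Mt_b^\nu\,\mathrm d\log(z_a-\bar z_b).\end{aligned}\tag{6}$$

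This is the KZ system with $V$ at each $z_a$ and $V^*$ at each $\bar z_a$. In particular, it is flat.

**Lemma 1.** *For $\operatorname{Re}h<\frac12$ there is a unique sequence of single-valued solutions $M_d$ of (6), starting from $M_0=1$, with the following property. The function $Q_d=\prod_ay_a^{3h/2}M_d$ extends real-analytically to distinct points of the closed half-plane, and on $y_a=0$ it equals $Q_{d-1}\otimes I_a$, where $Q_{d-1}$ is evaluated at the other points.*

*The function $Q_d$ is holomorphic in $h$, Hermitian for real $h$, equivariant under permutations, and invariant under $\mathrm{SL}_2(\mathbb R)$. It commutes with the diagonal action of $\mathrm{SU}(2)$.*

Put $C_{ab}=i/(z_a-\bar z_b)$ and $D_A=\prod_{a\in A,\,b\notin A}(z_a-z_b)$. Define

$$N_{AB}=\frac{\mathbf 1_{|A|=|B|}}{D_A\overline{D_B}}\prod_{a\in A,\,b\in B}C_{ab}\prod_{a\notin A,\,b\notin B}C_{ab}.\tag{7}$$

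Write $(w_1,\dots,w_{2d})=(z_1,\dots,z_d,\bar z_1,\dots,\bar z_d)$ and $\mathcal V=\prod_{i<j}|w_i-w_j|$. The polynomials $p(x)=p_*\prod_i(x-w_i)$ with $p_*>0$ form a connected open subset $\mathcal P_\circ$ of full measure in $\mathcal P_+$. On $\mathcal P_\circ$ we set

$$\rho_\beta(p)=p_*^{\,n\beta-2n+1}\,\mathcal V^{-h/2}\sum_{A,B}(M_d)_{AB}\,N_{AB},\tag{8}$$

and we set $\rho_\beta=0$ elsewhere.

**Theorem 4.** *For every real $\beta>\frac12$ there is a real constant $\kappa_{n,\beta}\ne0$ such that*

$$\int_{\mathcal P_+}e^{-\lambda(p)}\rho_\beta(p)\,dp=\kappa_{n,\beta}\det H(\lambda)^{-\beta},\qquad\lambda\in\Lambda.\tag{9}$$

*The integral converges absolutely.*

**Theorem 5.** *The matrix $N$ is positive semi-definite. The matrix $M_d$ is positive semi-definite if $h=1/k$ for an integer $k\ge3$, or if $h<1/(d+1)$.*

For these values of $h$, the Schur product theorem gives $\rho_\beta\ge0$. The map $\lambda\mapsto\det(2H(\lambda))^{\beta/2}e^{-\lambda(\cdot)}$ is then a feature map for the Stein kernel, with values in $L^2(\rho_\beta\,dp/\kappa_{n,\beta})$.

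**Origin of the discrete series.** We will expand $M_d$ over nearest-neighbor paths on the positive integers. A step from $r$ to $r\pm1$ has weight

$$c_\pm(r)=\frac{\Gamma(1-2h)\,\Gamma(1\mp hr)}{\Gamma(1-h)\,\Gamma(1-h\mp hr)}.\tag{10}$$

For $0<h<\frac12$, the upward weights are positive while $h(r+1)<1$. If $h=1/k$, the next upward weight is zero, so no path reaches a negative weight. If $\frac13<h<\frac12$, then $c_+(2)$ is already negative, and this produces the gap in Theorem 2.

## 5 CONCLUSION, DISCUSSION, AND FUTURE WORK

The Stein kernel on Toeplitz covariance matrices of all sizes, and on uncentered covariance operators of integrable kernels, admits the bandwidth parameters $\frac12,\frac23,\frac34,\dots$. For Toeplitz matrices of size at least four, the first two are the smallest admissible values.

We have not determined $\mathcal W_n$ completely. Our theorems leave open the points of $(\frac23,1-\frac1n)$ outside the discrete series, and the interval $(\frac12,\frac23)$ when $n=3$. Theorem 4 reduces these cases to the sign of (8), which may be nonnegative even when $M_d$ is indefinite. Centered operators and block Toeplitz matrices are natural next cases.

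# APPENDIX A
## PROOFS FOR MAIN MATHEMATICAL RESULTS

### A.1 Construction of the matrix solution

We use the Frobenius method in the following form.

**(F)** Consider $y\,\partial_yu=(R+yE)u$, where $R$ is independent of the space variables and $E$ is analytic near $y=0$. Suppose that $e$ is an eigenvalue of $R$ and that $e+1,e+2,\dots$ are not. Then each analytic leading coefficient in the $e$-eigenspace determines a unique solution of the form $y^e\times(\text{analytic})$, with analytic dependence on parameters.

Suppose further that this equation belongs to a flat system whose other equations are regular at $y=0$. If the leading coefficient satisfies their restrictions to $y=0$, then the solution satisfies the whole system. Indeed, by flatness each defect solves the $y$-equation and has leading coefficient zero.

***Proof of Lemma 1.*** We use induction on $d$. The residue of (6) at $y_a=0$ is $X\mapsto-ht_a^\nu Xt_a^\nu$, and

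$$t_a^\nu Xt_a^\nu=I_a\otimes\operatorname{tr}_aX-\tfrac12X.\tag{11}$$

The residue therefore equals $-3h/2$ on matrices $I_a\otimes X'$ and $h/2$ on matrices of partial trace zero. Since $2h$ is not a positive integer, (F) applies and gives uniqueness.

On $y_a=0$, the other terms of (6) involving $a$ cancel in pairs on $I_a\otimes X'$, because $t_a^\nu$ commutes with this matrix. Thus (F) gives a solution $M^{(a)}$ near the face $y_a=0$, with leading coefficient $M_{d-1}\otimes I_a$.

By induction and dependence on parameters, $\prod_by_b^{3h/2}M^{(a)}$ is also analytic near corners at which other, distinct points become real. The leading coefficient of $M^{(a)}$ on another face $y_b=0$ has the form $X'\otimes I_b$. Here $X'$ solves the smaller system and has the prescribed behavior at $y_a=0$, so $X'=M_{d-1}$. Hence $M^{(a)}=M^{(b)}$ near the corner.

If $z_a$ is the unique lowest point of a configuration, define $M_d$ by continuing $M^{(a)}$ along vertical translation of the whole configuration. These definitions agree across the walls where exactly two points are lowest, since the vertical path then ends at a corner. The remaining set has codimension two, and the system is regular there, so the solution extends across it.

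Holomorphy in $h$ follows from the construction. Permutation equivariance, Hermitian symmetry, and commutation with $\mathrm{SU}(2)$ follow from uniqueness. The last of these gives

$$\sum_{b\ne a}\Omega_{ab}M_d-\sum_bt_a^\nu M_dt_b^\nu=-\tfrac32M_d,$$

and likewise at $\bar z_a$. A Möbius map $\varphi$ changes $\mathrm d\log(w-w')$ by $\frac12\mathrm d\log(\varphi'(w)\varphi'(w'))$. For $\varphi\in\mathrm{SL}_2(\mathbb R)$, it follows that $\prod_a|\varphi'(z_a)|^{3h/2}M_d(\varphi(z))$ solves (6). By uniqueness it equals $M_d(z)$. $\square$

**Disc coordinates.** Put $z_a=i(1+\zeta_a)/(1-\zeta_a)$ and

$$\widetilde M_d(\zeta)=\prod_a(1-|\zeta_a|^2)^{-3h/2}\,Q_d(z).$$

The same computation shows that $\widetilde M_d$ solves (6) with $z_a-z_b$ replaced by $\zeta_a-\zeta_b$, and $z_a-\bar z_b$ by $1-\zeta_a\bar\zeta_b$. We call this the *disc system*.

Evaluate a solution commuting with $\mathrm{SU}(2)$ at $\sqrt s\,\zeta$, and call the result $X(s)$. Then

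$$s\frac{dX}{ds}=h\,\Omega X+h\sum_{l\ge1}s^lJ_l^\nu X(J_l^\nu)^\dagger,\qquad J_l^\nu=\sum_a\zeta_a^lt_a^\nu,\qquad\Omega=\sum_{a<b}\Omega_{ab}.\tag{12}$$

Let $V_r$ denote the irreducible $\mathrm{SU}(2)$-module of dimension $r$. On the $V_r$-isotypic component, $\Omega$ is the scalar $(r^2-1-3d)/4$.

### A.2 The Laplace transform

To a pair $(A,B)$ we associate the set of root indices

$$\mathsf S=A\cup\{d+b:b\notin B\},\qquad\text{and put}\qquad\Psi_{\mathsf S}=(-1)^{|B|}\mathcal V^{-h/2}(M_d)_{AB}.$$

The sign implements the invariant identification $V^*\cong V$. Since $\prod_{i<j}(w_i-w_j)$ has constant argument, (6) becomes

$$\mathrm d\Psi=-h\sum_{i<j}(1-P_{ij})\Psi\,\mathrm d\log(w_i-w_j),\qquad\Psi\in V^{\otimes2d}.\tag{13}$$

Let $R_{\mathsf S}=\prod_{i\in\mathsf S,\,j\notin\mathsf S}(w_i-w_j)$. If $|A|=|B|=l$, separating the four types of factors gives

$$R_{\mathsf S}N_{AB}=(-1)^{l(d-l)}\,i^{\,l^2-(d-l)^2}=(-1)^li^{-d^2}.$$

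Consequently,

$$\rho_\beta(p)=i^{-d^2}p_*^{\,n\beta-2n+1}\sum_{|\mathsf S|=d}\frac{\Psi_{\mathsf S}}{R_{\mathsf S}}.\tag{14}$$

**Lemma 2.** *Near each point of $\mathcal P_+$ with $p_*>0$, the functions $\rho_\beta$ have an integrable majorant, locally uniformly in $\operatorname{Re}\beta>\frac12$.*

*Proof.* The roots stay bounded, and $dp$ is a constant times $p_*^{2d}\,\mathcal V\,dp_*\prod_ad^2z_a$. It suffices to find an integrable bound for $\mathcal V\|\Psi\|/|R_{\mathsf S}|$. Fix $\eta\in[0,\frac12)$ with $\operatorname{Re}h\le\eta$.

We use the Fulton–MacPherson blow-up of the diagonals in $\mathbb C^{2d}$ [5]. The preimage of a bounded set is covered by finitely many polydiscs in algebraic coordinates. Each polydisc is associated with a family of pairwise nested or disjoint sets $I\subset\{1,\dots,2d\}$, and has coordinates $\tau_I$ among its coordinates such that

$$w_i-w_j=(\text{a holomorphic unit})\times\prod_{I\supset\{i,j\}}\tau_I.$$

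In such a polydisc, the connection form in (13) is $-h\sum_IB_I\,\mathrm d\tau_I/\tau_I$ plus a bounded holomorphic form, where $B_I=\sum_{i<j\in I}(1-P_{ij})$. Put $l_I=\lfloor|I|/2\rfloor$. By the Casimir formula following (12), the Hermitian matrix $B_I$ has spectrum in $[0,b_I]$, where $b_I=l_I(|I|-l_I+1)$.

Cut the polydisc into finitely many simply connected sectors. The configurations $(z,\bar z)$ form a semialgebraic set, so they meet each sector in finitely many components. On each component, $\Psi$ is the restriction of one holomorphic solution on the sector. Gronwall's inequality along the radii gives

$$\|\Psi\|\le C\prod_I|\tau_I|^{-\eta b_I},$$

locally uniformly in $h$.

The quotient $\mathcal V/|R_{\mathsf S}|$ is the product of the distances between pairs not separated by $\mathsf S$. The set $I$ contains at least $\binom{|I|}2-l_I(|I|-l_I)=b_I-2l_I\ge0$ such pairs. Hence

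$$\frac{\mathcal V\|\Psi\|}{|R_{\mathsf S}|}\le C\prod_I|\tau_I|^{(1-\eta)(b_I-2l_I)-2\eta l_I}\le C'\prod_{\{i,j\}\in\mathfrak m}|w_i-w_j|^{-2\eta}.$$

Here $\mathfrak m$ is a perfect matching with $l_I$ pairs inside each $I$. It is obtained by matching greedily, starting from the smallest sets.

A pair $\{z_a,\bar z_a\}$ contributes $y_a^{-2\eta}$, which is integrable. For the other pairs, use $|z_a-\bar z_b|\ge|z_a-z_b|$. Their product is then bounded by a product of kernels $|z_a-z_b|^{-2\eta}$ over disjoint cycles of length at least two. This kernel is Hilbert–Schmidt on bounded planar sets because $4\eta<2$. Each cycle therefore has a finite integral. $\square$

For $g,p\in\mathcal P$, regard

$$\mathcal B_g(p)(x,y)=\frac{p(x)g(y)-p(y)g(x)}{x-y}$$

as a symmetric element of $\mathcal P\otimes\mathcal P$. Define a differential operator on $\mathcal P$ by

$$L_g\rho=\langle\nabla^2\rho,\mathcal B_g(p)\rangle+(\beta-2)\langle\nabla\rho,g'\rangle.$$

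**Lemma 3.** *Let $\beta>7$. Then $L_g\rho_\beta=0$ on $\mathcal P_\circ$ for every $g\in\mathcal P$. On bounded sets,*

$$|\rho_\beta(p)|\le C\operatorname{dist}(p,\partial\mathcal P_+)^{(\beta-1)/2}.\tag{15}$$

*Proof. Step 1: an integral formula.* Put $\Delta(u)=\prod_{a<b}(u_a-u_b)$ and

$$\Theta(u)=\frac{\Delta(u)^2}{\prod_{a,i}(u_a-w_i)},\qquad\omega_{\mathsf S}(u)=\sum_{\sigma}\prod_{a=1}^d\frac1{u_a-w_{\sigma(a)}},$$

where $\sigma$ runs over bijections from $\{1,\dots,d\}$ to $\mathsf S$. By [19], the forms $\Theta^h\omega_{\mathsf S}\,du$ satisfy (13) modulo exact forms. Their integrals therefore solve (13) whenever boundary terms vanish.

Suppose first that the $x_a$ are distinct and the $y_a$ are small. Integrate over $u_a=x_a+iy_as_a$, $-1\le s_a\le1$, with $\Theta^h>0$ at $s=0$. Boundary terms vanish since $h<-6$.

After multiplication by $\mathcal V^{h/2}\prod y_a^{3h/2}$, the integrals are analytic at $y=0$. At $y=0$, only terms pairing each $u_a$ with $z_a$ or $\bar z_a$ survive. These two choices give the opposite nonzero factors $\int_{-1}^1(1-s^2)^{-h}(s\mp1)^{-1}ds$, and the powers of $\Delta(x)$ cancel. The corresponding matrix at $y=0$ is thus a nonzero constant multiple of $I$. By (F), applied to each $y_a$, the integrals are a constant multiple of $\Psi$.

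Partial fractions in each $u_a$ give $\Theta=(-1)^{d(d-1)/2}\sum_{\mathsf S}\omega_{\mathsf S}/R_{\mathsf S}$. By (14), on this open set,

$$\rho_\beta(p)=\mathrm{const}\cdot p_*^{\beta-1}\int E\,du,\qquad E=\Delta(u)^{2\theta}\prod_ap(u_a)^{-\theta},\qquad\theta=2-\beta.\tag{16}$$

*Step 2: the equation.* The operator $L_g$ does not differentiate $p_*$, because $\mathcal B_g(p)$ and $g'$ have degree less than $2d$ in each variable. Put $\psi=g/p$ and

$$\Sigma=(1+\theta)\sum_a\psi'(u_a)+\theta\sum_{a\ne b}\frac{\psi(u_a)-\psi(u_b)}{u_a-u_b}.$$

Direct differentiation gives

$$\langle\nabla^2E,\mathcal B_g(p)\rangle=-\theta\,\Sigma E,\qquad\sum_a\partial_{u_a}\big(\psi(u_a)E\big)=\Sigma E+\langle\nabla E,g'\rangle.$$

Hence $L_gE=-\theta\sum_a\partial_{u_a}(\psi(u_a)E)$, which integrates to zero. By analyticity, $L_g\rho_\beta=0$ on all of $\mathcal P_\circ$.

*Step 3: the bound.* Fix distinct unit complex numbers $\epsilon_1,\dots,\epsilon_d$ within angle $\pi/4$ of $-i$. Given any configuration, label them so as to maximize $\sum_a\operatorname{Re}(z_a\bar\epsilon_a)$. Then $\operatorname{Re}[(z_a-z_b)(\bar\epsilon_a-\bar\epsilon_b)]\ge0$. For $u_a=z_a+s_a\epsilon_a$ with $s_a\ge0$, we get

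$$\operatorname{Re}[(u_a-u_b)(\bar\epsilon_a-\bar\epsilon_b)]\ge(s_a+s_b)\big(1-\operatorname{Re}\epsilon_a\bar\epsilon_b\big).$$

The rays are thus disjoint, and $|u_a-z_b|\le C|u_a-u_b|$ for $a\neq b$.

Stop each ray at the real axis and adjoin its mirror image. Sliding the $z_a$ down their rays leads to the situation of Step 1. Since $\rho_\beta$ is single-valued, (16) holds on these contours up to a factor of modulus one.

Reflecting each $u_a$ into the upper half-plane preserves $|p(u_a)|$ and does not increase $|\Delta(u)|$. On the upper halves, $|u_a-z_a|\le Cy_a$ and $|u_a-\bar z_b|\le C|z_a-\bar z_b|$. It follows that

$$|\rho_\beta(p)|\le CY^{\beta-1}\Big(p_*^d\prod_{a,b}|z_a-\bar z_b|\Big)^{\beta-2}\le CY^{\beta-1}\mu^{d(\beta-2)},$$

where $Y=p_*\prod y_a$ and $\mu=p_*\prod(1+|z_a|^2)$.

The quantity $\mu$ is comparable to the Mahler measure of $p$, so it is bounded on bounded sets. For real $x$, we have $y_a\le|x-z_a|$ and $|x|y_a\le|x-z_a||z_a|$. Therefore

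$$Y^2\le\mu\inf_{x\in\mathbb R}\frac{p(x)}{(1+x^2)^d}\le C\operatorname{dist}(p,\partial\mathcal P_+).$$

This proves (15). $\square$

**Lemma 4.** *For $\beta>7$, the Laplace transform of $\rho_\beta$ is a constant multiple of $\det H(\lambda)^{-\beta}$.*

*Proof.* We first show that $L_g\rho_\beta=0$ in the sense of distributions on all of $\mathcal P$. We remove three exceptional sets in turn, using cutoffs of width $\varepsilon$ and the local boundedness of $\rho_\beta$.

1) Interior polynomials whose only multiple roots are one conjugate pair $z,\bar z$ of double roots form a submanifold of codimension two. Its conormal space is spanned by the real and imaginary parts of evaluation at $z$. The polynomial $\mathcal B_g(p)$ vanishes at $(z,z)$, $(z,\bar z)$, and $(\bar z,\bar z)$. In adapted coordinates, the coefficients of the purely normal second derivatives in $L_g$ are therefore $O(\varepsilon)$ on the cutoff region. The error is $O(\varepsilon^{-1}\cdot\varepsilon^2)$.

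2) The remaining interior polynomials with multiple roots form a semialgebraic set of codimension at least four. The error is $O(\varepsilon^{-2}\cdot\varepsilon^4)$.

3) At $\partial\mathcal P_+$, the error is $O(\varepsilon^{-2+(\beta-1)/2})$ by (15).

All three errors tend to zero.

Let $\mathcal L(\lambda)$ be the Laplace transform of $\rho_\beta$. It converges on $\Lambda$ and is homogeneous of degree $-n\beta$. Write $p=\sum p_ix^i$ and $\mathcal B_g(p)=\sum\mathcal B_{ij}x^iy^j$. Checking on monomials $g$ gives $\sum_{i,j}(\partial\mathcal B_{ij}/\partial p_i)\,y^j=-g'(y)$. The adjoint of $L_g$ thus satisfies

$$L_g^*e^{-\lambda(p)}=\big[(\lambda\otimes\lambda)\mathcal B_g(p)+\beta\lambda(g')\big]e^{-\lambda(p)}.$$

Let $\mathcal D_g$ be the vector field on $\Lambda$ given by $\dot\lambda(p)=(\lambda\otimes\lambda)\mathcal B_g(p)$. We conclude that $\mathcal D_g\mathcal L=\beta\lambda(g')\mathcal L$.

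Every $\lambda\in\Lambda$ has a quadrature representation $\lambda=\sum_{a=0}^dv_a\delta_{u_a}$, with distinct real $u_a$ and $v_a>0$. Then $\det H(\lambda)=\Delta(u)^2\prod v_a$. The field $\mathcal D_g$ is induced by

$$\dot u_a=v_ag(u_a),\qquad\dot v_a=-v_a^2g'(u_a)+2v_a\sum_{b\ne a}\frac{v_bg(u_b)}{u_a-u_b}.\tag{17}$$

In the derivative of $\log\det H$, the double sums cancel, leaving $-\lambda(g')$. Thus $\mathcal L\cdot(\det H)^\beta$ is annihilated by every $\mathcal D_g$ and by the Euler field.

These fields span the tangent space. Indeed, by Hermite interpolation, (17) is an isomorphism from polynomials $g$ of degree at most $2d+1$ onto the tangent space of $(u,v)$. The Euler field corresponds to $g(u_a)=0$ and $g'(u_a)=-1/v_a$. The coefficient of $x^{2d+1}$ in this $g$ is

$$-\sum_av_a^{-1}\prod_{b\ne a}(u_a-u_b)^{-2}\ne0,$$

so this $g$ complements $\mathcal P$. Finally, $(u,v)\mapsto\lambda$ is a submersion. Since $\Lambda$ is connected, $\mathcal L\cdot(\det H)^\beta$ is constant. $\square$

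***Proof of Theorem 4.*** The action of $\mathrm{SL}_2(\mathbb R)$ on binary forms preserves $\mathcal P_\circ$ and Lebesgue measure, and the dual action preserves $\det H$. By Lemma 4 and uniqueness of Laplace transforms, $\rho_\beta$ is invariant for $\beta>7$. By holomorphy in $\beta$, it is invariant for $\operatorname{Re}\beta>\frac12$.

Every nonzero element of $\mathcal P_+$ can be moved to one with $p_*>0$. The conclusion of Lemma 2 therefore holds near every nonzero point. Also, $\rho_\beta$ is homogeneous of degree $n\beta-\dim\mathcal P$. The integral in (9) thus converges absolutely and is holomorphic for $\operatorname{Re}\beta>\frac12$.

Its product with $\det H(\lambda)^\beta$ is independent of $\lambda$ for $\beta>7$, and hence throughout this half-plane. Near a configuration of distinct real points, $Q_d$ is close to $I$. Since $N$ is positive semi-definite and nonzero (see the first paragraph of the proof of Theorem 5), $\rho_\beta>0$ there for real $\beta$. Uniqueness of Laplace transforms now gives $\kappa_{n,\beta}\ne0$. $\square$

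### A.3 Positivity

We treat two cases together.

- **Integer case:** $h=1/k$ with $k\ge3$, and $\mathcal R=\{1,\dots,k-1\}$.
- **Generic case:** $h\in(0,\frac12)$ is irrational, and $\mathcal R=\{1,2,3,\dots\}$.

We use the following standard facts about affine $\mathfrak{sl}_2$ at level $1/h-2$. For the integer case, see [23] and [10, Chapter 11]. For the generic case, see [2, Lectures 2 and 3]. The generators are written $X[l]$, with $X\in\mathfrak{sl}_2$ and $l\in\mathbb Z$.

**(V1)** For each $r\in\mathcal R$ there is an irreducible graded module $\mathcal H_r=\bigoplus_{j\ge0}\mathcal H_r(j)$ with $\mathcal H_r(0)=V_r$. The operator $X[l]$ lowers degree by $l$, and the $X[-l]$ with $l>0$ generate the module from $V_r$. There is a Hermitian form extending that of $V_r$ such that $X[l]^\dagger=X^\dagger[-l]$. In the integer case, this form is positive definite.

**(V2)** If $r$ and $r\pm1$ lie in $\mathcal R$, there is a vertex operator $\Phi_\pm(\zeta):V\otimes\mathcal H_r\to\prod_j\mathcal H_{r\pm1}(j)$ satisfying

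$$X[l]\,\Phi_\pm(\zeta)=\Phi_\pm(\zeta)\big(\zeta^lX\otimes1+1\otimes X[l]\big).$$

Its component from degree $j$ to degree $j'$ is a constant map times $\zeta^{\,j'-j+h(\pm r-1)/2}$. For $j=j'=0$, this map is the orthogonal projection of $V\otimes V_r$ onto $V_{r\pm1}$.

**(V3)** Matrix coefficients of radially ordered products of vertex operators converge absolutely. Between degree-zero vectors, they solve the KZ equations with coupling constant $h$.

Taking adjoints in (V2) shows that $\Phi_\pm(\zeta)^\dagger$ is a vertex operator at $1/\bar\zeta$, up to a scalar power and the identification $V^*\cong V$. Thus (V3) also covers products containing adjoints.

**Lemma 5.** *For $r\in\mathcal R$ and $0<|\zeta|<1$, define a sesquilinear form on $V\otimes\mathcal H_r$ by*

$$G_r(\zeta)=\sum_{\pm:\ r\pm1\in\mathcal R}c_\pm(r)\,\Phi_\pm(\zeta)^\dagger\Phi_\pm(\zeta).$$

*Every matrix element of $(1-|\zeta|^2)^{3h/2}G_r(\zeta)$ extends analytically across $|\zeta|=1$. On that circle, the form is the identity.*

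*Proof. Degree zero.* Put $s=|\zeta|^2$, and let $\Pi_\pm$ be the projections of $V\otimes V_r$ onto $V_{r\pm1}$. By (V3), the degree-zero block $G$ of each $\Phi_\pm^\dagger\Phi_\pm$ solves

$$sG'=h\Big[\Big(\frac{r-1}2\Pi_+-\frac{r+1}2\Pi_-\Big)G+\frac s{1-s}\,t^\nu Gt^\nu\Big],$$

where $t^\nu$ acts on $V$. For $r=1$, this gives $G=(1-s)^{-3h/2}I$, and $c_+(1)=1$.

Now let $r\ge2$, and write $G=s^{-h/2}(1-s)^{h/2}(g_+\Pi_++g_-\Pi_-)$. By (11),

$$sg_\pm'=\pm\frac{hr}2g_\pm+hsU,\qquad U=\frac{(r+1)g_++(r-1)g_-}{r(1-s)}.\tag{18}$$

For the solution belonging to $\Phi_+$, write $U=s^{hr/2}\sum_jU_js^j$. Then $U_0=(r+1)/r$, and (18) gives

$$\frac{U_j}{U_{j-1}}=1+\frac hr\Big(\frac{r+1}j+\frac{r-1}{j+hr}\Big)=\frac{(j+h)(j+h+hr)}{j(j+hr)}.$$

The solution belonging to $\Phi_-$ is obtained by replacing $r$ with $-r$. Here $hr$ is not an integer in either case. The two functions $U$ are therefore

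$$U^\pm(s)=\frac{r\pm1}r\,s^{\pm hr/2}\,{}_2F_1(1+h,\,1+h\pm hr;\,1\pm hr;\,s).$$

Kummer's connection formula [17, §15.10(ii)] gives

$$c_+(r)U^++c_-(r)U^-=2s^{hr/2}(1-s)^{-1-2h}\,{}_2F_1(hr-h,\,-h;\,-2h;\,1-s).\tag{19}$$

In the integer case, $c_+(k-1)=0$. So (19) involves only vertex operators that exist.

At $s=1$, the system (18) has exponents $-2h$ and $0$. The first has leading vector $g_+=g_-$. A nonzero solution with the second exponent has analytic $U$, and $U\not\equiv0$ by (18). Thus (19) shows that our combination involves only the first exponent, with $(1-s)^{2h}g_\pm\to1$. This proves the assertion in degree zero.

*Higher degrees.* By (V1) and (V2), for every $l\in\mathbb Z$,

$$\big[\,1\otimes X[-l],\,G_r\big]=\zeta^{-l}\,G_r(X\otimes1)-\bar\zeta^{\,l}(X\otimes1)G_r.\tag{20}$$

Repeated use of (20) expresses every matrix element through the degree-zero elements, with coefficients that are Laurent polynomials in $\zeta$ and $\bar\zeta$. This proves analytic extension. On $|\zeta|=1$, the identity form also satisfies (20), and it has the same degree-zero block. The two forms therefore agree. $\square$

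A *path* is a sequence $\pi=(r_0,\dots,r_d)$ in $\mathcal R$ with $r_0=1$ and $r_a=r_{a-1}\pm1$. Let $c_\pi$ be the product of its step weights (10). For $0<|\zeta_1|<\dots<|\zeta_d|<1$, compose the vertex operators along $\pi$ at the points $\bar\zeta_1,\dots,\bar\zeta_d$, starting from a unit vector of $\mathcal H_1(0)$. This gives a map

$$T_\pi(\zeta):V^{\otimes d}\to\prod_j\mathcal H_{r_d}(j).$$

The matrix $T_\pi^\dagger T_\pi$ commutes with $\mathrm{SU}(2)$. By (V3) at the points $\bar\zeta_a$ and $1/\zeta_a$, it converges and solves the disc system.

**Lemma 6.** *On this region, $\widetilde M_d=\sum_\pi c_\pi T_\pi^\dagger T_\pi$.*

*Proof.* We use induction on $d$. Fix a path $\pi'$ of length $d-1$ that ends at $r$. Its extensions contribute $c_{\pi'}$ times

$$F=(1\otimes T_{\pi'})^\dagger\,G_r(\bar\zeta_d)\,(1\otimes T_{\pi'}).$$

Replace $(\zeta_1,\dots,\zeta_{d-1})$ by $\tau(\zeta_1,\dots,\zeta_{d-1})$, fix the argument of $\zeta_d$, and put $R=|\zeta_d|$. After removing a power of $\tau$, the function $F$ is a convergent power series in $\tau$. Each coefficient involves only finitely many matrix elements of $G_r$.

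The equation in $R$ has coefficients holomorphic near $(\tau,R)=(0,1)$, apart from a simple pole at $R=1$. Thus the series continues around $R=1$, holomorphically in $\tau$. By Lemma 5, each Taylor coefficient becomes holomorphic at $R=1$ after multiplication by $(1-R^2)^{3h/2}$. The product is therefore single-valued, and its negative Laurent coefficients in $R-1$ vanish. Lemma 5 also shows that $(1-R^2)^{3h/2}F$ equals $T_{\pi'}^\dagger T_{\pi'}\otimes I_d$ at $R=1$.

Sum over $\pi'$ and use the induction hypothesis. The result has the same leading coefficient as $\widetilde M_d$, so the two agree for small $\tau$ by (F). By analyticity, they agree on the whole region. $\square$

***Proof of Theorem 5.*** *The matrix $N$.* We have

$$C_{ab}=\frac{(1-\zeta_a)(1-\bar\zeta_b)}{2(1-\zeta_a\bar\zeta_b)}.$$

On sets of a fixed cardinality, $\prod_{a\in A,b\in B}C_{ab}$ is therefore diagonally congruent to

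$$\exp\sum_{j\ge1}\frac1j\Big(\sum_{a\in A}\zeta_a^j\Big)\overline{\Big(\sum_{b\in B}\zeta_b^j\Big)},$$

which is positive semi-definite. The same holds for complements. The Schur product theorem gives $N\succeq0$.

*The case $h=1/k$.* Every $c_\pi$ is positive by (10). Every $T_\pi^\dagger T_\pi$ is positive semi-definite by (V1). Lemma 6 gives $M_d\succeq0$ on the ordered region. Permutation equivariance and continuity give it everywhere.

*The case $0<h<1/(d+1)$.* By continuity, we may assume that $h$ is irrational. Every step starts at some $r\le d$, so every $c_\pi$ is positive.

Fix a path ending at $r$. Let $X_j$ be the contribution of $\mathcal H_r(j)$ to $T_\pi^\dagger T_\pi$. Then $X_0\succeq0$. Moreover, $X_j$ vanishes on the $V_{r'}$-isotypic component if $r'>r+2j$, since that module does not occur in $\mathcal H_r(j)$. On each remaining component, (12) gives

$$\Big[j-\frac h4(r'^2-r^2)\Big]X_j=h\sum_{l=1}^jJ_l^\nu X_{j-l}(J_l^\nu)^\dagger,\qquad j\ge1.$$

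The bracket is positive if $r'\le r$. If $r'>r$, then $r'-r\le2j$ and $r'+r\le2d$, so the bracket is at least $j(1-hd)>0$. By induction, every $X_j$ is positive semi-definite. Lemma 6 again gives $M_d\succeq0$.

*The case $h\le0$.* We prove $M_d\succ0$ by induction on $d$. By Möbius invariance, we may assume that the lowest point is unique. Translate the configuration downward until that point is near the real axis. There $M_d\succ0$, by Lemma 1 and the induction hypothesis. Along the upward translation, (6) reads

$$\frac{dM_d}{d\tau}=-2h\sum_{a,b}C_{ab}\,t_a^\nu M_dt_b^\nu.$$

Since $(C_{ab})\succeq0$, the linear map on the right preserves positive semi-definiteness. The Picard series shows that $M_d$ remains positive definite. $\square$

***Proof of Theorem 1.*** For $\beta=\frac12$, the Gaussian integral

$$\det H(\lambda)^{-1/2}=\mathrm{const}\int e^{-\lambda(q^2)}\,dq,$$

over real polynomials $q$ of degree at most $d$, is the required Laplace representation. For every other value in (2), Theorem 5 gives $\rho_\beta\ge0$. Theorem 4 then gives the representation, with $\kappa_{n,\beta}>0$. $\square$

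### A.4 The gap

***Proof of Theorem 2.*** Every real symmetric $2\times2$ matrix is Hankel. Hence (1) and the inclusions $\mathcal W_{n+1}\subset\mathcal W_n$ exclude $\beta<\frac12$. It remains to treat $n=4$ and $\frac13<h<\frac12$.

We know that $\rho_\beta$ takes positive values. By Theorem 4 and uniqueness of Laplace transforms, it suffices to show that it also takes negative values.

*Step 1: three colliding roots.* For $0<h<\frac12$, put $X(s)=s^{3h/2}\widetilde M_3(\sqrt s\,\zeta)$. By (12),

$$sX'=(3h\Pi+O(s))X,$$

where $\Pi$ projects onto $V_4\subset V^{\otimes3}$. Gronwall's inequality shows that $X$ is bounded as $s\downarrow0$. Integrating the two blocks then shows that $X$ converges to a limit $X_*(\zeta)$ with $\Pi X_*=0$, locally uniformly in $h$ and $\zeta$. The limit is defined for every triple of distinct complex numbers. It solves the disc system with the terms in $1-\zeta_a\bar\zeta_b$ omitted.

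For irrational $h$, Lemma 6 computes $X_*$. Only the paths $(1,2,1,2)$ and $(1,2,3,2)$ contribute. On the coordinates with $|A|=1$, we obtain

$$X_*=c_-(2)\,F_1F_1^\dagger+c_+(2)c_-(3)\,F_2F_2^\dagger.\tag{21}$$

Here $F_1,F_2$ are local holomorphic solutions of $\mathrm dF=h\sum_{a<b}\Omega_{ab}F\,\mathrm d\log(\zeta_a-\zeta_b)$. They form a basis of the plane of vectors whose coordinates sum to zero. At $\zeta=(0,x,1)$, as $x\to0$, they are normalized up to phases by

$$F_1\sim x^{-3h/2}\frac{(1,-1,0)}{\sqrt2},\qquad F_2\sim x^{h/2}\frac{(1,1,-2)}{\sqrt6}.\tag{22}$$

Each is a power of $x$ times a holomorphic function. The exponents differ by $2h\in(0,1)$, so both solutions depend continuously on $h$. The coefficients in (21) are continuous as well. Hence (21) holds for all $0<h<\frac12$, and it extends to every triple by analytic continuation.

As the roots collide, the blocks of $N$ with $|A|=1,2$ have order $s^{-2}$, while the other blocks stay bounded. The two large blocks contribute equally to (8), by the symmetry $A\mapsto A^c$. After multiplication by a positive factor, $\rho_\beta$ therefore converges to

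$$Z(\zeta)=c_-(2)|f_1|^2+c_+(2)c_-(3)|f_2|^2,\qquad f_j=\sum_{a=1}^3\frac{(F_j)_a}{\prod_{b\ne a}(\zeta_a-\zeta_b)}.$$

The function $Z$ is single-valued and symmetric. It is invariant under translations and rotations, and homogeneous of degree $-3h-4$.

*Step 2: a minimum principle.* The coefficients $\prod_{b\ne a}(\zeta_a-\zeta_b)^{-1}$ are nonzero and sum to zero. They thus define a nonzero functional on the plane spanned by $F_1,F_2$. It follows that $f_1$ and $f_2$ have no common zero.

By (22), $Z(0,x,1)\sim2c_-(2)|x|^{-3h-2}$ as $x\to0$, and $c_-(2)>0$. Consider

$$W=Z\prod_{a<b}|\zeta_a-\zeta_b|^{h+4/3}.$$

This function is symmetric and invariant under affine maps. As a function of $x\in\mathbb C\setminus\{0,1\}$, it tends to $+\infty$ at $0$. By symmetry, it also tends to $+\infty$ at $1$ and at $\infty$.

Now let $\frac13<h<\frac12$. Then $\Gamma(1-3h)<0$, so $c_+(2)<0$, whereas $c_-(3)>0$. After rescaling $f_1$ and $f_2$, we have $Z=|f_1|^2-|f_2|^2$.

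Suppose that $Z\ge0$ everywhere. Then $f_1$ never vanishes and $|f_2/f_1|\le1$. Since $Z\not\equiv0$, the maximum principle gives $|f_2/f_1|<1$. Locally, $\log W$ is a harmonic function plus $\log(1-|f_2/f_1|^2)$, so it is superharmonic.

But $\log W$ tends to $+\infty$ at all three punctures. It is therefore nonconstant and attains an interior minimum, which is impossible. Thus $Z$ takes a negative value, and so does $\rho_\beta$. $\square$

### A.5 Covariance operators

***Proof of Theorem 3.*** *Part 1.* Consider finitely many data sets, and let $K$ be the Gram matrix of their $n$ distinct points. If $\mathbf x$ has empirical weight vector $\mu$, then

$$\det(I+C_{\mathbf x}/\gamma)=\det(I+\operatorname{diag}(\mu)K/\gamma).$$

It suffices to show that $\det(I+\operatorname{diag}(v+v')K)^{-\beta}$ is a positive definite kernel in $v,v'\in\mathbb R_+^n$. We may assume $n\ge2$, since otherwise all the empirical measures coincide. The property passes to limits, so we may also assume $K\succ0$ by adding a small multiple of $I$.

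Let $\Xi=\operatorname{diag}(\xi_i)$ and $L=K^{-1}$. By (5), $\Xi K-K\Xi=fg^T-gf^T$. Hence $\Xi L-L\Xi=ab^T-ba^T$, where $a=Lg$ and $b=Lf$. By a further small perturbation, we may assume that no $b_i$ is zero.

After congruence by $\operatorname{diag}(1/b_i)$, the matrix $L$ becomes a Loewner matrix. This means that its off-diagonal entries have the form $(\psi_i-\psi_j)/(\xi_i-\xi_j)$, with no restriction on the diagonal. These matrices form a space of dimension $2n-1$.

This space is congruent to the space of Hankel matrices [3]. Indeed, put $q=\prod_j(x-\xi_j)$ and $q_i=q/(x-\xi_i)$, and extend $\lambda$ arbitrarily to degree $2n-1$. Then

$$\lambda(q_iq_j)=\frac{\lambda(qq_i)-\lambda(qq_j)}{\xi_i-\xi_j},\qquad i\ne j.$$

Thus Hankel forms are Loewner matrices in the basis $(q_i)$, and the dimensions agree.

It follows that a single congruence takes every $\frac12L+\operatorname{diag}(v)$ to a positive definite Hankel matrix. Since

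$$\det(I+\operatorname{diag}(v+v')K)=\det K\,\det(L+\operatorname{diag}(v+v')),$$

Theorem 1 proves part 1.

The Laplace representation on $\mathcal P_+$ also shows that $(-1)^n\partial_{v_1}\cdots\partial_{v_n}\det(I+\operatorname{diag}(v)K)^{-\beta}$ is nonnegative at $v=0$. This derivative is the permanent sum in Section 3 [1, Theorem 2.4].

*Part 2.* By Theorem 2, there are finitely many positive definite $4\times4$ Hankel matrices $H_i$ for which $(\exp(-\beta S(H_i,H_j)))_{i,j}$ has a negative eigenvalue. Write $H_i$ as the moment matrix of $x^2\sigma_i$, where $\sigma_i$ is a finitely supported positive measure on $\mathbb R\setminus\{0\}$.

Put $\varepsilon=\gamma^{1/10}$. For small $\gamma$, define probability measures

$$\mu_i=\big(1-\varepsilon\sigma_i(\mathbb R)\big)\delta_0+\varepsilon\sum_x\sigma_i(\{x\})\,\delta_{\varepsilon x}.$$

Both kernels are smooth and have a spectral density, so the derivatives of their feature maps at zero are linearly independent. For a fixed set $T$ of $j$ points, Taylor expansion gives

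$$\det K_1[\varepsilon T]=(\alpha_j+o(1))\,\varepsilon^{j(j-1)}\Delta(T)^2,\qquad\alpha_j>0.$$

Expand $\det(I+C_{\mu_i}/\gamma)$ in principal minors. A subset consisting of $0$ and $j$ other points has order $\varepsilon^{j^2-8j-10}$. A subset of $j+1$ nonzero points has order $\varepsilon^{j^2-8j-9}$. The dominant terms are those of the first type with $j=4$. By the Cauchy–Binet formula,

$$\det(I+C_{\mu_i}/\gamma)=(\alpha_5+o(1))\,\varepsilon^{-26}\det H_i.$$

The same calculation applies to the averages $(\mu_i+\mu_j)/2$. Hence $S_\gamma(\mu_i,\mu_j)\to S(H_i,H_j)$, and the negative eigenvalue persists for all sufficiently small $\gamma$. For each such $\gamma$, it also persists when the weights are replaced by nearby rationals with a common denominator. The resulting measures are empirical measures of finite data sets. $\square$

## REFERENCES

[1] P. Brändén, "Solutions to two problems on permanents," *Linear Algebra Appl.*, vol. 436, 2012. arXiv:1104.3531.

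[2] P. Etingof, I. Frenkel, and A. Kirillov, Jr., *Lectures on Representation Theory and Knizhnik–Zamolodchikov Equations*. AMS, 1998.

[3] M. Fiedler, "Hankel and Loewner matrices," *Linear Algebra Appl.*, vol. 58, 1984.

[4] D. Friedan, Z. Qiu, and S. Shenker, "Conformal invariance, unitarity, and critical exponents in two dimensions," *Phys. Rev. Lett.*, vol. 52, 1984.

[5] W. Fulton and R. MacPherson, "A compactification of configuration spaces," *Ann. of Math.*, vol. 139, 1994.

[6] S. G. Gindikin, "Invariant generalized functions in homogeneous domains," *Funct. Anal. Appl.*, vol. 9, 1975.

[7] P. Goddard, A. Kent, and D. Olive, "Unitary representations of the Virasoro and super-Virasoro algebras," *Comm. Math. Phys.*, vol. 103, 1986.

[8] M. Harandi, M. Salzmann, and F. Porikli, "Bregman divergences for infinite dimensional covariance matrices," in *CVPR*, 2014.

[9] V. F. R. Jones, "Index for subfactors," *Invent. Math.*, vol. 72, 1983.

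[10] V. G. Kac, *Infinite Dimensional Lie Algebras*, 3rd ed. Cambridge University Press, 1990.

[11] V. G. Knizhnik and A. B. Zamolodchikov, "Current algebra and Wess–Zumino model in two dimensions," *Nuclear Phys. B*, vol. 247, 1984.

[12] K. Kozhasov, M. Michałek, and B. Sturmfels, "Positivity certificates via integral representations," arXiv:1908.04191, 2019.

[13] M. Michałek, B. Sturmfels, C. Uhler, and P. Zwiernik, "Exponential varieties," *Proc. London Math. Soc.*, vol. 112, 2016.

[14] H. Q. Minh, "Infinite-dimensional Log-Determinant divergences between positive definite trace class operators," *Linear Algebra Appl.*, vol. 528, 2017.

[15] H. Q. Minh, M. San Biagio, L. Bazzani, and V. Murino, "Kernel methods on approximate infinite-dimensional covariance operators for image classification," arXiv:1609.09251, 2016.

[16] A. E. Nussbaum, "The Hausdorff–Bernstein–Widder theorem for semi-groups in locally compact Abelian groups," *Duke Math. J.*, vol. 22, 1955.

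[17] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[18] S. Ribault and J. Teschner, "$H_3^+$-WZNW correlators from Liouville theory," *J. High Energy Phys.*, no. 6, 2005.

[19] V. Schechtman and A. Varchenko, "Arrangements of hyperplanes and Lie algebra homology," *Invent. Math.*, vol. 106, 1991.

[20] A. D. Scott and A. D. Sokal, "Complete monotonicity for inverse powers of some combinatorially defined polynomials," *Acta Math.*, vol. 213, 2014. arXiv:1301.2449.

[21] T. Shirai and Y. Takahashi, "Random point fields associated with certain Fredholm determinants I," *J. Funct. Anal.*, vol. 205, 2003.

[22] S. Sra, "A new metric on the manifold of kernel matrices with application to matrix geometric means," in *NIPS*, 2012.

[23] A. Tsuchiya and Y. Kanie, "Vertex operators in conformal field theory on $\mathbb P^1$ and monodromy representations of braid group," *Adv. Stud. Pure Math.*, vol. 16, 1988.

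[24] A. Wassermann, "Operator algebras and conformal field theory III," *Invent. Math.*, vol. 133, 1998.
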